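\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A Counting Law for the Clusters of Deterministic Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the number of components selected by the nonparametric maximum likelihood estimator of a Gaussian location mixture with small bandwidth $\sigma$, which is also the number of clusters of deterministic annealing at low temperature. For $n$ samples from a positive analytic density on an interval, we find the asymptotic number and distribution of the atoms, with exact constants, from polynomial sample sizes up to $n=\infty$. Neither depends on the density. On $[-1,1]$ the count grows like $\sqrt{\log(n\sigma)}/(\pi\sigma)$ and saturates at $\frac{3}{4\pi}(3\pi/2)^{1/3}\sigma^{-4/3}$. The case $n=\infty$ gives the size of the optimal reproduction alphabet in rate--distortion theory, and proves for this problem the $4/3$ law predicted by Abbott and Machta.
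\end{abstract}

\section{Introduction}

Mixture models are a basic tool in clustering, density estimation and lossy compression, and their use requires a choice of the number of components. This choice can be left to the data by fixing the width $\sigma$ of a Gaussian kernel and maximizing the likelihood over all mixing distributions. The resulting convex problem is known as nonparametric maximum likelihood estimation (NPMLE) \cite{KW,Lindsay}, as the convolution sieve \cite{GH}, and as deterministic annealing with an unlimited number of centers \cite{RGF,Rose}. With infinitely many samples it becomes Shannon's rate--distortion problem under squared error. Although the objective has no penalty, its solution has finitely many atoms. A description of the model selected in this way should answer three questions:
\begin{itemize}
\item[(Q1)] how many atoms are there when $\sigma$ is small?
\item[(Q2)] where are they, and how do they reflect the density of the data?
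\item[(Q3)] how do the answers change with the sample size $n$?
\end{itemize}

Finiteness for bounded sources goes back to Fix \cite{Fix} and Rose \cite{Rose}. To our knowledge, the best upper bounds are $n$ \cite{Lindsay} and $O(\sigma^{-2})$ \cite{PW}. Abbott and Machta \cite{AM}, following \cite{MTAM}, argued heuristically that information-maximizing priors have of order $\sigma^{-4/3}$ atoms. They predicted the same law for other variational problems with discrete solutions. These include rational inattention \cite{JKMS}, whose quadratic case is the rate--distortion problem.

\textbf{Our contributions.} We answer (Q1)--(Q3) for all positive analytic densities on an interval. In Definition \ref{def:k} we introduce a local frequency, the minimum of a term set by the sample size and a term set by the distance to the boundary. Theorem \ref{main} shows that it gives the asymptotic density of the atoms. At $n=\infty$ this proves the predicted $4/3$ law with its constant. It also shows that the law is visible only when $\log n$ is at least of order $\sigma^{-2/3}$. For the bandwidths $\sigma=n^{-\alpha}$, $0<\alpha<1$, used in density estimation, the number of components is instead asymptotic to $\pi^{-1}n^{\alpha}\sqrt{(1-\alpha)\log n}$.

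\section{Related works}

Polyanskiy and Wu \cite{PW} bound the number of atoms of the NPMLE by counting the complex zeros of its dual certificate, as Dytso et al.\ \cite{DYPS} did for the amplitude-constrained Gaussian channel. We also count these zeros, and obtain the exact constant by finding the size of the certificate near every point. The order $\sigma^{-1}\sqrt{\log(1/\e)}$ is known to govern approximation to accuracy $\e$ by finite Gaussian mixtures \cite{MWY}. Such results do not limit the number of atoms that the maximizer actually uses.

The closest works concern the channel problem. After the lower bounds of \cite{WBD,FBD}, which deduce the presence of atoms from the flatness of the output density, Fan, Zou, Gao and Wang \cite{FZGW} established the exact counting law and the limiting density of the support; see also \cite{Heat}. They control crowding by a Gaussian quadrature estimate, and constrain the slope of the density by a localized Fourier identity based on the contact conditions. Lemmas \ref{lem:slope} and \ref{lem:harnack} play these two roles here. The channel results do not cover our problem, in which the atoms are unconstrained, the source is non-uniform and discontinuous at its endpoints, and the data are random. We handle the source through the log-supermodularity of totally positive minors \cite{Skandera,KT}, and the sample through a uniform stability estimate and an anti-concentration argument.

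\section{Preliminaries}

Let $\phi_v$ be the centered Gaussian density of variance $v$, and $\phi=\phi_1$. Let $p$ be a probability density on $[-1,1]$. We denote by $P_n$ the empirical measure of $n$ independent samples from $p$, and by $P_\infty$ the law with density $p$. We study
\[
\hat\mu_{n,\sigma}\in\operatorname*{arg\,max}_{\mu}\int\log(\phi_{\sigma^2}*\mu)\,dP_n\,,
\]
where $\mu$ ranges over all probability measures on $\R$. We write $K_{n,\sigma}(J)$ for the number of its atoms in $J$, and $K_{n,\sigma}$ for their total number.

It is convenient to measure lengths in units of $\sigma$. We set
\[
A=1/\sigma,\qquad N=A^{1/3},\qquad I=[-A,A],\qquad d(x)=A-|x|,\qquad \bar p(x)=p(x/A)\,.
\]
Given a finite measure $P$ on $I$, a \textit{fit} of $P$ is a finite positive measure $\nu$ that minimizes $\nu(\R)-\int\log q\,dP$, where $q=\phi*\nu$. Moving mass onto $I$ improves the objective, so fits exist by compactness and are carried by $I$. Dilating $P_n$ and $\hat\mu_{n,\sigma}$ by $A$, and multiplying their masses by $A$, gives a measure $P$ with mean density $\bar p$ and a fit of it. The \textit{certificate} of a fit is the entire function
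\[
G(z)=1-\int\frac{\phi(y-z)}{q(y)}\,dP(y)\,.
\]
First-order optimality gives
\begin{equation}\label{kkt}
G\ge0\ \text{ on }\R,\qquad G=G'=0\ \text{ on the support of }\nu\,.
\end{equation}
Since $G(x)\to1$ as $|x|\to\infty$, the support is finite.

\section{The local frequency}

The density of the atoms will be expressed through the following quantity.

\begin{definition}\label{def:k}
Let $\Lambda=\log(n\sigma)\in(0,\infty]$ and $\kappa(t)=(3\pi t/2)^{1/3}$. The \textit{local frequency} at $s\in[-1,1]$ is
\[
k_{n,\sigma}(s)=\min\Big\{\sqrt{\Lambda},\ \kappa\Big(\frac{1-|s|}{\sigma}\Big)\Big\}\,.
\]
\end{definition}

The next two remarks are informal and are not used in the proofs.

\begin{remark}
A window of width $\sigma$ holds about $n\sigma$ samples. Their Fisher information about an oscillation of the mixing distribution at frequency $\xi/\sigma$ is about $n\sigma e^{-\xi^2}$, which exceeds one for $|\xi|<\sqrt\Lambda$. This leaves $\sqrt\Lambda/(\pi\sigma)$ identifiable directions per unit length. An atom has two parameters, which suggests half as many atoms.
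\end{remark}

\begin{remark}
Atoms with spacing $2\pi\sigma/k$ leave a ripple of size $e^{-k^2/2}$ in the fitted density. The endpoints of the source create such a ripple even when $n=\infty$. Conditions \eqref{kkt} allow it to decay only if $\frac23k^3$ changes by an odd multiple of $\pi$ over a length $\sigma$. The function $\kappa$ corresponds to the smallest multiple.
\end{remark}

\section{The counting law}

We work under the following hypotheses:
\begin{itemize}
\item[(i)] $p$ is the restriction to $[-1,1]$ of a function that is positive and real-analytic on a neighborhood of $[-1,1]$;
\item[(ii)] $n=n(\sigma)$ satisfies $\sigma^{-1-\gamma}\le n\le\infty$ for some fixed $\gamma>0$.
\end{itemize}
Hypothesis (i) covers the uniform density and all truncated Gaussian mixtures. Hypothesis (ii) asks for polynomially many samples in a window of width $\sigma$, and sets no upper limit on $n$.

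\begin{theorem}\label{main}
Under (i) and (ii), for every fixed interval $J\subset[-1,1]$ of positive length,
\[
K_{n,\sigma}(J)=\frac{1+o(1)}{2\pi\sigma}\int_J k_{n,\sigma}(s)\,ds
\]
in probability as $\sigma\to0$. In particular,
\[
K_{n,\sigma}=(1+o(1))\times
\begin{cases}
\dfrac{\sqrt\Lambda}{\pi\sigma}-\dfrac{\Lambda^2}{6\pi^2} & \text{if }\Lambda\le\big(\frac{3\pi}{2\sigma}\big)^{2/3},\\[10pt]
\dfrac{3}{4\pi}\Big(\dfrac{3\pi}{2}\Big)^{1/3}\sigma^{-4/3} & \text{otherwise.}
\end{cases}
\]
\end{theorem}

We prove Theorem \ref{main} in Appendix \ref{app:main}.

\begin{remark}
The atoms, counted without their weights, are asymptotically uniform when $\Lambda=o(\sigma^{-2/3})$. When $n=\infty$ they have limiting density $\frac23(1-|s|)^{1/3}$. In neither case does $p$ appear. By contrast, the centers of optimal $k$-means on the line have limiting density proportional to $p^{1/3}$ \cite{GL}.
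\end{remark}

\begin{remark}\label{rem:rate}
For $n=\infty$, let $\mathcal R$ be the mutual information between a sample and its cluster, that is, the rate. Then $\mathcal R=\frac34\log K_{\infty,\sigma}+O(1)$, which is the form of the law stated in \cite{AM}. We verify this at the end of Appendix \ref{app:main}.
\end{remark}

\section{The reference problem}\label{sec:ref}

The boundary term is computed on a deterministic source that agrees on $I$ with a Gaussian mixture. From now on $A$ is large, and $c,C$ are positive constants that may depend on $p$, on $\gamma$ and on parameters declared fixed. Set $B=A^{1/2}$ and
\[
b(x)=\one_{\{|x|\le A+B\}}\int_{-B}^{B}\bar p(x+iv)\phi(v)\,dv,\qquad p_0=\phi*b,\qquad dP_0=\one_I\,p_0\,dx\,.
\]
The function $b$ is real, with $c\le b\le C$ and $|b'|\le C/A$ on its support. The mean value property on discs of radius at most $B$ gives the first of the estimates
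\begin{equation}\label{p0}
|p_0-\bar p|\le Ce^{-A/2},\qquad |p_0'|\le C/A\qquad\text{on }I\,,
\end{equation}
and the second follows from the bound on $b'$. With any fit $\nu$ we associate
\[
\omega=\nu-b\,dx,\qquad f=\phi*\omega=q-p_0,\qquad \ell=1-\one_I\,p_0/q\,.
\]
Note that $\ell=f/q$ on $I$. We fix a fit $\nu_0$ of $P_0$ and mark its associated objects with the subscript $0$. In particular $G_0=\phi*\ell_0$.

Asymptotic statements refer to sequences with $A\to\infty$, along which all other objects may vary. We say that $f$ has \textit{level $k$ at $x_0$} if $k\to\infty$, $k=O(N)$, and for some $W$ with $W/k\to\infty$,
\[
|f|\le e^{-k^2/2+o(k^2)}\quad\text{on }[x_0-W,x_0+W]\subset I\,.
\]

\begin{proposition}\label{prop:ref}
The reference fit has the following properties.
\begin{itemize}
\item[(a)] $|f_0(x)|\le\exp\big(-(\frac12-o(1))\kappa(d(x))^2\big)$ as $d(x)\to\infty$, uniformly in $A$.
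\item[(b)] There is a constant $C_*$ such that $f_0$ cannot have level $C_*N$ along any sequence of points.
\item[(c)] For fixed $s\in(-1,1)$ and $k=\kappa(A(1-|s|))$, we have $\max_{|x-As|\le3k}|f_0(x)|=e^{-k^2/2+o(k^2)}$.
\end{itemize}
\end{proposition}

This is proved in Appendix \ref{app:ref}. Appendix \ref{app:local} explains how levels determine counts. At level $k$, consecutive atoms are at most $(2\pi+o(1))/k$ apart. A positive proportion of further atoms would make $G$ exponentially smaller than $e^{(y^2-k^2)/2}$ at the nearby points $x+iy$ with $|y|\le(1+o(1))k$. This is ruled out by (c) where the boundary term of $k_{n,\sigma}$ is the smaller one, and by the sampling noise elsewhere.

\section{Conclusions}

We have found the number and the distribution of the clusters selected by unpenalized Gaussian mixture fitting at small bandwidth. Both are governed by the larger of two disturbances, the sampling noise and the ripple created by the endpoints of the source. The first gives a count that grows like the square root of the logarithm of the sample size. The second stops this growth and gives the $4/3$ law.

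\textbf{Limitations and future perspectives.} The result is one-dimensional, provides no rate of convergence, and concerns the exact maximizer. An algorithm stopped at a finite tolerance may return a different number of atoms. We expect interior discontinuities of $p$ to act as additional endpoints, but we do not prove this. In higher dimension both zero counting and total positivity are unavailable, and an upper bound would require other tools.

\appendix

\section{Local estimates for a fit}\label{app:local}

Throughout this section, $\nu$ is a fit of a measure $P$ with $c\le P(J)\le C$ for all unit intervals $J\subset I$. Let $\e$ be the supremum of $|P(J)-P_0(J)|$ over intervals of length at most one. Integration by parts on such intervals gives
\begin{equation}\label{ibp}
\Big|\int F\,d(P-P_0)\Big|\le C\e\int_I(|F|+|F'|)\,.
\end{equation}
We write $\hat g(\xi)=\int g(y)e^{-i\xi y}dy$. We will use $|\phi(x+iy)|=\phi(x)e^{y^2/2}$ and the Gaussian identities
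\begin{align}
\int\phi(x+i\xi)\phi_{1-t}(\xi)\,d\xi&=\phi_t(x), && 0<t<1,\label{back}\\
\phi*(\phi_ve^{-i\xi\,\cdot})&=e^{-\theta\xi^2/2}\phi_{v+1}e^{-i\theta\xi\,\cdot}, && \theta=v/(v+1).\label{packet}
\end{align}
Three classical results are recalled at the end of the paper, as Lemmas \ref{selberg}--\ref{turan}.

\begin{lemma}\label{lem:bounds}
Every unit interval has $\nu$-mass at most $C$, every point of $I$ is within distance $C$ of an atom, and $c\le q\le C$ on $I$. Consequently $|\ell|\le C$, each derivative of $q$ and $f$ is bounded uniformly in $A$, and for $z=x+iy$,
\begin{equation}\label{growth}
|f(z)|+|G(z)|\le Ce^{y^2/2},\qquad |G(z)-\phi*\ell(z)|\le C\e(1+|y|)e^{y^2/2}\,.
\end{equation}
\end{lemma}
\begin{proof}
Let $J_0$ be a unit interval of maximal mass $M$, and set $R=C_0\sqrt{\log(2+M)}$ with $C_0$ large. Since $G\ge0$, every unit interval in $I$ contains a point where $q\ge c$. Atoms at distance more than $R$ from this point contribute at most $CMe^{-R^2/2}\le c/2$ to $q$. Hence $\nu([y-R-1,y+R+1])\ge c$ and $q(y)\ge c\,\phi(R+1)$ for all $y\in I$. Integrating $G=0$ against $\nu$ on $J_0$ gives
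\[
M=\int\frac{\phi*(\one_{J_0}\nu)}{q}\,dP\le\int\min\Big\{1,\,CMe^{((R+1)^2-\operatorname{dist}(y,J_0)^2)/2}\Big\}\,dP(y)\le CR\,.
\]
So $M$ and $R$ are bounded. The last estimate follows from \eqref{ibp} and
\begin{equation}\label{split}
G(z)=\phi*\ell(z)-\int\frac{\phi(y-z)}{q(y)}\,d(P-P_0)(y)\,.\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{lem:stab}
For every fixed $\eta\in(0,1)$ we have $\max_I|f-f_0|\le C\e^{1/(1+6\eta)}$.
\end{lemma}
\begin{proof}
Let $u=q-q_0=f-f_0$, and let $M=\max_I|u|\in(0,C]$ be attained at $x_0$. Fix an integer $j_0\ge1+1/(4\eta)$. All derivatives of $u$ are bounded, so the Landau--Kolmogorov inequality on unit intervals gives $|u^{(j)}|\le CM^{1-\eta}$ on $I$ for $j\le j_0$. For a large constant $L_0$ set
\[
L=L_0M^{-4\eta},\qquad\psi(y)=\operatorname{sech}((y-x_0)/L),\qquad\Phi=\phi*(\psi\,(\nu-\nu_0))\,.
\]
We expand $\psi$ about $y$ to order $j_0$ in the integral defining $\Phi(y)$. We have $|\psi^{(j)}|\le C\psi/L^{j}$ and $L^{-j_0}\le M/L$. Moreover $\int(x-y)^j\phi(y-x)\,d(\nu-\nu_0)(x)$ is a linear combination of $u(y),\dots,u^{(j)}(y)$. Therefore, on $I$ and with $C$ independent of $L_0$,
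\[
|\Phi-\psi u|\le C\psi M^{1-\eta}/L,\qquad|\Phi|+|\Phi'|\le C\psi M^{1-\eta}\,.
\]
By \eqref{kkt} for both fits,
\[
0\ge\int\psi\,(G-G_0)\,d(\nu-\nu_0)=\int_I\frac{\Phi\,u\,p_0}{q\,q_0}-\int\frac{\Phi}{q}\,d(P-P_0)\,.
\]
Using \eqref{ibp} and Young's inequality, we get $\int_I\psi u^2\le CM^{2+2\eta}/L_0+CL_0\e M^{1-5\eta}$. The bound on $u'$ shows that the left side is at least $cM^{2+\eta}$. For $L_0$ large the first term on the right is absorbed, and $M^{1+6\eta}\le C\e$.
\end{proof}

When $f$ has level $k$ at $x_0$, we define the \textit{excess} $E$ by writing the number of atoms in $[x_0-k,x_0+k]$ as $(1/\pi+E)k^2$.

\begin{lemma}\label{lem:gap}
Let $f$ have level $k$ at $x_0$. Then every point of $[x_0-W/2,x_0+W/2]$ is within $(\pi+o(1))/k$ of an atom, so that $E\ge-o(1)$. If also $|f|\le e^{-(1+\eta)k^2/2}$ on $[x_0-3k,x_0+3k]$ for a fixed $\eta>0$, then $\liminf E>0$.
\end{lemma}
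\begin{proof}
Suppose that $x\in I$, $k'\to\infty$ and, for a fixed $v>0$,
\begin{equation}\label{gaphyp}
\int|f(y)|\,\phi_v(y-x)\,dy\le k'^{-2}e^{-(1+1/v)k'^2/2}\,.
\end{equation}
By \eqref{packet}, the Fourier transform of $\phi_{v+1}(\cdot-x)\,\omega$ is at most $k'^{-2}$ in modulus on $[-k',k']$. Let $m_\delta$ be as in Lemma \ref{selberg}. The function $m_\delta(k'(y-x))\phi_{v+1}(y-x)$ then has integral $O(k'^{-2})$ against $\omega$, and integral $(2\delta\,b(x)\phi_{v+1}(0)+o(1))/k'$ against $b$. Its integral against $\nu$ is thus positive, and there is an atom within $(\pi+\delta)/k'$ of $x$.

For $|x-x_0|\le W/2$, condition \eqref{gaphyp} holds with $k'^2=k^2/(1+2/v)$. Letting $v\to\infty$ and $\delta\to0$ proves the first claim. For the second, take $v=4/\eta$ and $|x-x_0|\le k$. Splitting the integral at $|y-x|=2k$ bounds it by $e^{-(1+4/v)k^2/2+o(k^2)}$. Hence \eqref{gaphyp} holds with $k'^2=k^2(v+3)/(v+1)$.
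\end{proof}

\begin{lemma}\label{lem:crowd}
Let $f$ have level $k$ at $x_0$. Let $H$ be entire, with $|H(x+iy)|\le Ce^{y^2/2}$, and with $H=H'=0$ at all but at most two atoms. Suppose that $|H(x+iy)|\le Me^{y^2/2}$ for $|x-x_0|\le W/2$ and $|y|\le2k$, where $e^{-k^2}\le M\le1$. Then, for $|x-x_0|\le3k$ and $|y|\le(1+o(1))k$,
\[
\log\frac{|H(x+iy)|}{Me^{y^2/2}}\le-\frac{(k-|y|)^2}{2}-c\min\{E,1\}^2k^2+o(k^2)\,.
\]
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1]$, and set $h=(1+\delta)k$ and $z=x+iy$. The Green function of the strip $\{|\operatorname{Im}z|<h\}$ with real pole $t$ is
\[
g(t)=\operatorname{artanh}\frac{\cos(\pi y/2h)}{\cosh(\pi(x-t)/2h)},\qquad\text{and}\qquad\int_\R g(t)\,dt=\pi(h-|y|)\,.
\]
The part of the boundary at horizontal distance more than $W/2$ from $x_0$ has harmonic measure $o(1)$ at $z$. The Poisson--Jensen inequality therefore gives
\[
\log|H(z)|\le\log M+h^2/2-2\sum g(t)+o(k^2)\,,
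\]
where the sum runs over the non-exceptional atoms within $W/3$ of $x_0$.

Assign to each such atom $t$ the adjacent gap on the side away from $x$. Its length $a_t$ is at most $a=(2\pi+o(1))/k$, by Lemma \ref{lem:gap}. Since $g$ decreases away from $x$,
\[
g(t)\ge\frac1a\int_{\text{gap}}g+\Big(1-\frac{a_t}{a}\Big)g(t)\,.
\]
The assigned gaps cover $[x_0-W/4,x_0+W/4]$ apart from at most three gaps. Over the atoms in $[x_0-k,x_0+k]$ we have $\sum(1-a_t/a)\ge(E-o(1))k^2$ and $g(t)\ge c\delta$. Hence $2\sum g(t)\ge k(h-|y|)+c_1\delta\min\{E,1\}k^2-o(k^2)$, with $c_1\in(0,1)$ absolute. Finally,
\[
\frac{h^2}{2}-k(h-|y|)=\frac{y^2}{2}-\frac{(k-|y|)^2}{2}+\frac{\delta^2k^2}{2}\,.
\]
Along a subsequence on which $\min\{E,1\}\to E_0$, we conclude by letting $\delta\to c_1E_0$.
\end{proof}

\begin{lemma}\label{lem:res}
Let $f$ have level $k$ at $x_0$, and set $F(\xi)=e^{-\xi^2/2}\,\phi*\ell(x_0+i\xi)$. Then $|f'|\le e^{-k^2/2+o(k^2)}$ within $W/3$ of $x_0$. For fixed $\eta\in(0,1]$ and all $|\xi|\ge(1+\eta)k$,
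\begin{equation}\label{hf}
|F(\xi)|\le e^{o(k^2)}\big(e^{-k^2/2-\eta k(|\xi|-k)/2}+e^{-k^2}\big)\,.
\end{equation}
If also $|f(x_0)|\ge e^{-k^2/2-o(k^2)}$, then $|F(\xi)|\ge e^{-k^2/2-o(k^2)}$ for some $|\xi|\le(1+o(1))k$.
\end{lemma}
\begin{proof}
We apply the maximum principle to $\log|f|$ in the rectangle $[x_0-W,x_0+W]\times[0,k]$ and in its reflection, using \eqref{growth} off the real axis. The vertical sides have harmonic measure $o(1)$ in the middle half, so
\[
|f(x+iv)|\le e^{-k^2/2+k|v|+o(k^2)}\qquad\text{for }|x-x_0|\le W/2,\ |v|\le k\,.
\]
Cauchy's estimate gives the bound on $f'$. By \eqref{p0} we have $\ell=f/\bar p+O(e^{-k^2+o(k^2)})$ on the window, and therefore
\[
F(\xi)=\int_{-W/2}^{W/2}\frac{f(x_0+u)}{\bar p(x_0+u)}\,\phi(u)e^{i\xi u}\,du+O(e^{-k^2+o(k^2)})\,.
\]
Moving the contour to $\operatorname{Im}u=\eta k\operatorname{sign}\xi$ proves \eqref{hf}.

For the last claim let $t=e^{-k^2/2}$. The bounds on $f$ and $f'$ give $|\phi_t*\ell(x_0)|\ge e^{-k^2/2-o(k^2)}$. By \eqref{back}, this quantity is at most $C\int|F(\xi)|e^{-t\xi^2/2}d\xi$. By \eqref{hf}, the range $|\xi|\ge(1+\eta)k$ contributes at most $e^{o(k^2)}(e^{-(1+\eta^2)k^2/2}+e^{-3k^2/4})$. The claim follows by letting $\eta\to0$ slowly.
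\end{proof}

\section{Analysis of the reference problem}\label{app:ref}

In this section $P=P_0$, and we drop the subscript from $\nu_0,q_0,f_0,\omega_0,\ell_0,G_0$.

Consider a sequence of intervals $[x_*-R,x_*+R]\subset I$ with $R\to\infty$. Set $L=R^{1/3}$ and
\[
U(s)=\liminf_{R\to\infty,\ s'\to s}\ -L^{-2}\log f(x_*+Rs')^2\in[0,\infty],\qquad s\in(-1,1)\,.
\]
This function is lower semicontinuous. If $V\le U$ is continuous on a compact set, then $f(x_*+Rs)^2\le e^{-L^2V(s)+o(L^2)}$ uniformly on that set.

\begin{lemma}\label{lem:slope}
We have $U>0$. Suppose that $U_0=U(s_0)$ is finite and that $U(s)\ge U_0+\lambda(s-s_0)-O((s-s_0)^2)$ near $s_0$. Then $\lambda\sqrt{U_0}$ is an odd multiple of $\pi$. Moreover, for all fixed $\delta,\eta>0$, along a subsequence,
\begin{equation}\label{Glower}
\int_{|x-x_*-Rs_0|\le\delta R}G(x)\,dx\ge e^{-L^2(U_0+2\eta)}\,.
\end{equation}
\end{lemma}
\begin{proof}
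At a zero of $U$ the hypothesis holds with $\lambda=0$, and we treat this case together with the others. We translate $x_*+Rs_0$ to the origin. Fix a small $\eta>0$, and shrink $\delta$ so that $|\lambda|\delta\le\eta$ and $U\ge U_0-\eta$ on $J=[s_0-2\delta,s_0+2\delta]\subset(-1,1)$. Let $D=10(U_0+1)$. Fix $\beta$ so large that $V(s)=U_0+\lambda(s-s_0)-\beta(s-s_0)^2$ satisfies $V\le U-(s-s_0)^2$ on $J$ and $V\le-D$ for $|s-s_0|\ge\delta$. Then $V\le U_0+\eta$ everywhere. Set
\[
\Psi(y)=e^{L^2V(s_0+y/R)}=e^{L^2U_0+\lambda y/L-\beta y^2/L^4},\quad a=\sqrt\Psi,\quad g=af,\quad\tilde g=a\ell,\quad\Omega=[-\delta R,\delta R]\,.
\]
We call a quantity negligible if it is $O(e^{-cL^2})$. Norms without a subscript are in $L^2(\R)$.

\textit{Size of $g$.} The function $a$ is a Gaussian of variance $L^4/\beta$, so \eqref{packet} gives
\[
|\hat g(\xi)|\le CL^2\exp\big(L^2(U_0+\eta)/2-(1-o(1))\xi^2/2\big)\,.
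\]
Thus the frequencies with $\xi^2\ge L^2(U_0+2\eta)$ are negligible, even with a weight $e^{C|\xi|/L}$. By the definition of $U_0$, we can pass to a subsequence on which $\max|g|\ge e^{-o(L^2)}$. Fourier inversion then gives $\|g\|\ge e^{-o(L^2)}$. Since $g^2\le e^{-L^2(y/R)^2+o(L^2)}$ on $\Omega$, and $g$ is negligible outside $\Omega$,
\begin{equation}\label{conc}
\|(y/R)\,g\|=o(\|g\|)\,.
\end{equation}
For a large fixed $D'$, let $g^*(y)=\max_{|z|\le D'/L}|g(y+z)|$. Plancherel's theorem gives $\|g(\cdot+iv)\|\le C\|g\|$ for $|v|\le2D'/L$. The sub-mean value property of $|g|^2$ then gives $\|g^*\|\le C\|g\|$.

\textit{Two identities.} Let $\psi\le C\Psi$ be the Gaussian with $\phi*\psi=\Psi$, and let $\Phi=\phi*(\psi\omega)$. With $t=1-2\beta/L^4$ we have $\phi(y-x)\psi(x)=\Psi(y)\phi_t(ty+\lambda/L-x)$. By \eqref{back}, for a standard normal variable $\zeta$,
\[
\Phi(y)=\Psi(y)\,\E f\big(ty+\lambda/L+i\sqrt{1-t}\,\zeta\big)\,.
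\]
The event $|\zeta|>DL$ contributes negligibly. Outside this event, and for $y\in\Omega$, the argument of $f$ differs from $y+\lambda/L$ by at most $C(|y|/R+|\zeta|/L)/L$. Cauchy's estimate gives $a(y)|f^{(j)}(y+z)|\le CL^jg^*(y)$ for $j\le2$ and $|z|\le D'/(2L)$. Hence on $\Omega$, up to negligible terms,
\[
\Big|\frac{\Phi}{a}-g\Big(y+\frac\lambda L\Big)\Big|+\frac1L\Big|\frac{\Phi'}{a}-g'\Big(y+\frac\lambda L\Big)\Big|\le C\Big(\frac{|y|}{R}+\frac1L\Big)g^*(y)\,.
\]
Outside $\Omega$, the functions $\Phi$ and $\Phi'$ have negligible $L^1$ norms. By \eqref{kkt} we have $\int\ell\Phi=\int\psi G\,d\omega=-\int\psi bG$ and $\int\ell\Phi'=-\int\psi G'd\omega=\int\psi bG'$. Since $\tilde g=g/q$ on $\Omega$, we obtain from \eqref{conc}
\begin{align}
-\int\psi bG&=\int\tilde g(y)\,g(y+\lambda/L)\,dy+o(\|g\|^2),\label{id1}\\
\frac1L\int\psi bG'&=\frac1L\int\tilde g(y)\,g'(y+\lambda/L)\,dy+o(\|g\|^2).\label{id2}
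\end{align}
The left side of \eqref{id1} is nonpositive. For $\lambda=0$ its right side is at least $c\|g\|^2$. This proves $U>0$, and we may assume $\eta<U_0/10$. Identity \eqref{id1} also gives $\int\psi bG\le C\|g\|^2$. As $G\ge0$ and $|(\psi b)'|\le C\psi b$ on $\Omega$, an integration by parts shows that the left side of \eqref{id2} is $O(\|g\|^2/L)$.

\textit{Low frequencies.} At all points of $\Omega$, $f$ has level $k=L\sqrt{U_0-\eta}$. Lemma \ref{lem:crowd}, applied to $G=\phi*\ell$ with $M=e^{-k^2/2+o(k^2)}$, gives $G\le e^{-k^2+o(k^2)}$ on $\Omega$. By \eqref{packet}, for $|\xi|=O(L)$,
\[
|\hat{\tilde g}(\xi)|\le Ce^{\xi^2/2}\int aG\le\exp\big(\xi^2/2-L^2(U_0-3\eta)/2+o(L^2)\big)\,,
\]
which is negligible when $\xi^2\le L^2(U_0-4\eta)$. On $\Omega$ we have $|q(y)-q(0)|\le C|y|/R+o(1)$, so \eqref{conc} gives $\|q(0)\tilde g-g\|=o(\|g\|)$.

It follows that the probability measures proportional to $|\hat g(L\xi)|^2d\xi$ converge, along a subsequence and together with their moments, to a probability measure $\varpi$ on $\{|\xi^2-U_0|\le4\eta\}$. Identities \eqref{id1} and \eqref{id2} yield
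\[
\int\cos(\lambda\xi)\,d\varpi\le0,\qquad\int\xi\sin(\lambda\xi)\,d\varpi=0\,.
\]
Letting $\eta\to0$, we find that $\lambda\sqrt{U_0}$ is an odd multiple of $\pi$. Consequently $\int\cos(\lambda\xi)\,d\varpi\le-1/2$ for small $\eta$. Then \eqref{id1} gives $\int\psi bG\ge c\|g\|^2\ge e^{-o(L^2)}$, which implies \eqref{Glower}.
\end{proof}

\begin{lemma}\label{lem:concave}
The function $u=\frac23U^{3/2}$ is either identically $+\infty$, or finite and concave with $u'$ an odd multiple of $\pi$ almost everywhere. In both cases $u(s)\ge\pi(1-|s|)$.
\end{lemma}
\begin{proof}
If $m$ is not an odd multiple of $\pi$, Lemma \ref{lem:slope} shows that $u(s)-ms$ has no finite local minimum. By lower semicontinuity, for $s_1<s<s_2$,
\[
u(s)-ms\ge\min\{u(s_1)-ms_1,\ u(s_2)-ms_2\}\,.
\]
By density this holds for all $m$. If $u$ is infinite at one point, letting $m\to\pm\infty$ shows that it is infinite everywhere. Otherwise, taking for $m$ the slope of the chord proves concavity. A concave function has a second-order expansion almost everywhere, and Lemma \ref{lem:slope} applies at such points. The lower bound follows from concavity, $u\ge0$ and $|u'|\ge\pi$.
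\end{proof}

Taking $x_*=x$ and $R=d(x)$, the inequality $u(0)\ge\pi$ proves Proposition \ref{prop:ref}(a). Denote the atoms by $x_1<\dots<x_K$. By Lemmas \ref{lem:bounds} and \ref{lem:gap}, and by the interpolation bound $|f'(x)|^2\le C\max_{|y-x|\le1}|f(y)|$, we deduce
\begin{equation}\label{apriori}
x_{j+1}-x_j\le C(1+d(x_j))^{-1/3},\qquad\sum_j(x_{j+1}-x_j)^2\le CN^2,\qquad\int_I|(\log q)'|\le C\,.
\end{equation}

The lower bounds on $f$ rest on two properties of determinants. For increasing $m$-tuples $X,Y,Z$, let $\Gamma(X,Y)=\det[\phi(X_i-Y_j)]$, and let $\Delta$ be the Vandermonde determinant. For a smooth weight $w>0$ on $I$, the Cauchy--Binet formula gives
\[
D_w(X,Z):=\frac{\det\big[\int_I\phi(y-X_i)\phi(y-Z_j)w(y)dy\big]}{\Delta(X)\Delta(Z)}=\int_{\substack{Y\in I^m\\ Y_1<\dots<Y_m}}\frac{\Gamma(X,Y)\Gamma(Z,Y)}{\Delta(X)\Delta(Z)}\prod_jw(Y_j)\,dY\,.
\]
By the extended total positivity of the Gaussian kernel \cite{Karlin}, $D_w$ extends to a smooth positive function of tuples with repeated entries.

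\begin{lemma}\label{lem:det}
On nondecreasing tuples, the matrix $[\partial_{X_i}\partial_{Z_j}\log D_1]$ has nonnegative entries, and its row and column sums are at most $1/2$. If $X_1\le X_1'\le X_2\le\dots\le X_m\le X'_m$, then
\[
\Big|\log\frac{D_w(X',Z)}{D_w(X,Z)}-\log\frac{D_1(X',Z)}{D_1(X,Z)}\Big|\le\int_I|(\log w)'|\,.
\]
\end{lemma}
\begin{proof}
By continuity we may assume that the entries are distinct. Nonnegativity follows from Lemma \ref{tp}(a). Let $Y$ have density proportional to the integrand above, with $w=1$. Then $\partial_{X_i}\log(\Delta(X)D_1)=\E F_i(Y)$, where $F_i=\partial_{X_i}\log\Gamma(X,\cdot)$. The function $F_i$ is nondecreasing by Lemma \ref{tp}(a), and $F_i(Y+\delta)=F_i(Y)+\delta$. Now shift all entries of $Z$ by $2\delta>0$. As functions of $Y$,
\[
\Gamma(X,Y)\Gamma(Z+2\delta,Y)\ \propto\ \Gamma(X,Y-\delta)\Gamma(Z,Y-\delta)\,.
\]
So the new law of $Y-\delta$ is the old law with $I-\delta$ in place of $I$. It is stochastically smaller than the old law, by Lemma \ref{tp}. Hence $\E F_i(Y)$ increases by at most $\delta$. This bounds the row sums, and the column sums follow by symmetry.

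For the second claim, let $Y$ and $Y'$ have the laws associated with $(X,Z)$ and $(X',Z)$ and the weight $w^\theta$, $\theta\in[0,1]$. By Lemma \ref{tp}, $Y'$ dominates $Y$. Next, apply Lemma \ref{tp}(a) to the minors with rows $(X,t)$, $(-t,X')$ and columns $(y,V,t)$, $(-t,V',y')$, where $V,V'$ are $(m-1)$-tuples. Letting $t\to\infty$ gives
\[
\Gamma(X,(y,V\vee V'))\,\Gamma(X',(V\wedge V',y'))\ge\Gamma(X,(y,V))\,\Gamma(X',(V',y'))\,,
\]
and the same holds with $Z$ in place of both $X$ and $X'$. Lemma \ref{tp}(b), applied conditionally on $Y_1=y$ and $Y'_m=y'$, shows that $(Y_2,\dots,Y_m)$ dominates $(Y'_1,\dots,Y'_{m-1})$. Therefore
\[
\chi(y):=\E\#\{j:Y_j'>y\}-\E\#\{j:Y_j>y\}\in[0,1]\,.
\]
The derivative in $\theta$ of $\log(D_{w^\theta}(X',Z)/D_{w^\theta}(X,Z))$ equals $\int_I(\log w)'\chi$, and we integrate over $\theta$.
\end{proof}

For $1\le i<K$, consider the multisets
\begin{align*}
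S&=(-A-B,\ x_1,x_1,\dots,x_{i-1},x_{i-1},\ x_{i+2},x_{i+2},\dots,x_K,x_K,\ A+B),\\
Z&=(x_1,x_1,\dots,x_{K-1},x_{K-1},\ x_K),
\end{align*}
of sizes $2K-2$ and $2K-1$. Let $\mathcal V_S$ be the span of the functions $\phi(\cdot-t)$ for $t\in S$ and $\phi'(\cdot-t)$ for repeated $t$, and define $\mathcal V_Z$ likewise. These are Chebyshev spaces: a nonzero element has fewer real zeros than the dimension. Set
\[
\varrho_i(x)=\operatorname{dist}_{L^2(I)}\big(\phi(\cdot-x),\mathcal V_S\big),\qquad\varrho_i^*=\max\{\varrho_i(x_i),\varrho_i(x_{i+1})\}\,.
\]
By duality, $\varrho_i(x)$ is the maximum of $|\phi*h(x)|$ over the unit vectors $h\in L^2(I)$ such that $\phi*h$ vanishes on $S$, with multiplicity. Such functions satisfy $|\phi*h(x+iy)|\le e^{y^2/2}$. So if $f$ has level $k$ at $x_0$, and $x_i$ is the atom nearest to $x_0$, Lemma \ref{lem:crowd} gives
\begin{equation}\label{rhoup}
\log\varrho_i^*\le-k^2/2-c\min\{E,1\}^2k^2+o(k^2)\,.
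\end{equation}
The next three lemmas bound $\varrho_i^*$ from below. We write $\Sigma_i(y)=\sum_{y\le x_j<x_i}(x_{j+1}-x_j)^2$ and $\Sigma_i=\Sigma_i(-A-2)$.

\begin{lemma}\label{lem:harnack}
For $-A-2\le y\le x_i$,
\[
\int_y^{x_i}\varrho_i(x)\,dx\le\varrho_i^*\exp\Big(\sqrt{\Sigma_i(y)\Sigma_i/2}+CB\Big)\,.
\]
\end{lemma}
\begin{proof}
Let $w=1/q$ and $H(x)=-D_w(S\cup\{x\},Z)\prod_{t\in S}(x-t)$. Then $H\ge0$ on the support of $b$, and $H<0$ outside it. Expanding the determinant shows that $H=\phi*(\one_Iwr)$ for a nonzero $r\in\mathcal V_Z$. Since $wr$ is orthogonal to $\mathcal V_S$ in $L^2(I)$, the function $r$ changes sign at least $2K-2$ times inside $I$. It therefore has no other zeros. The sign of $r(\pm A)$ is that of $H$ near $\pm\infty$, so $r<0$ outside $I$. By \eqref{kkt} we have $0=\int r\ell=\int H\,d\omega+\int_{I^c}r$. Hence
\begin{equation}\label{quad}
\int Hb\le\int H\,d\nu\le CH(x')\,,
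\end{equation}
where $x'\in\{x_i,x_{i+1}\}$ has the larger value of $H$.

Let $x\in[y,x_i]$, and let $X$ and $X'$ be the ordered tuples $S\cup\{x\}$ and $S\cup\{x'\}$. They interlace. Gram's formula reads $\varrho_i(x)^2=\prod_{t\in S}(x-t)^2D_1(X,X)/D_1(S,S)$. Together with Lemma \ref{lem:det} and \eqref{apriori}, it gives
\begin{equation}\label{ratio}
H(x')\varrho_i(x)\le Ce^{\Theta(X')-\Theta(X)}H(x)\varrho_i(x'),\qquad\Theta(X):=\log D_1(X,Z)-\tfrac12\log D_1(X,X)\,.
\end{equation}
By the symmetry of $D_1$, we have $\nabla\Theta(X)=\mathsf M_X(Z-X)$, where $\mathsf M_X$ is an average of the matrices in Lemma \ref{lem:det}. Integrating from $X$ to $X'\ge X$, we get
\[
\Theta(X')-\Theta(X)\le\big\langle X'-X,\ \mathsf M\,(Z-X)_+\big\rangle\,,
\]
where $\mathsf M$ is nonnegative with row and column sums at most $1/2$. In particular its operator norm is at most $1/2$.

The entries of $X'-X$ are bounded, and the sum of their squares is at most $\Sigma_i(y)+C$. The first entry of $(Z-X)_+$ is at most $B+C$, and contributes at most $CB$. The other entries are largest when $x=-A-2$. They then consist of one bounded entry, two copies of each gap between $x_1$ and $x_i$, and zeros. So the sum of their squares is at most $2\Sigma_i+C$. As $\Sigma_i\le CN^2$, we conclude that $\Theta(X')-\Theta(X)\le\sqrt{\Sigma_i(y)\Sigma_i/2}+CB$. It remains to integrate \eqref{ratio} in $x$ and use \eqref{quad}.
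\end{proof}

\begin{lemma}\label{lem:edge}
For all $i$ we have $\log\varrho_i^*\ge-\Sigma_i/\sqrt2-CB$. Moreover $K\le CA^{4/3}$.
\end{lemma}
\begin{proof}
Let $h$ be a finite signed measure on $I$ with $\phi*h(a)=0$, $a\in\R$. Then $\phi*h(z)/(z-a)=\phi*h_a(z)$, where
\[
h_a(y)=e^{(y-a)^2/2}\int_{(y,\infty)}e^{-(t-a)^2/2}\,h(dt)=-e^{(y-a)^2/2}\int_{(-\infty,y]}e^{-(t-a)^2/2}\,h(dt)\,,
\]
because $(y-a)h_a-h_a'=h$. The two expressions show that $h_a$ vanishes outside $I$ and is bounded by the total variation of $h$.

We start from $G'=\phi*\ell'$, where $\ell'$ is a measure on $I$ of total variation at most $CA$. The function $G'$ vanishes at the atoms and, by Rolle's theorem, at points $z_j\in(x_j,x_{j+1})$. By interlacing,
\[
\Pi(z):=\prod_{j<K}\frac{z-x_j}{z-z_j}=1+\sum_{j<K}\frac{c_j}{z-z_j},\qquad c_j>0,\quad\sum_jc_j\le2A\,.
\]
Hence $\Pi G'$ is the convolution of $\phi$ with a measure on $I$ of total variation at most $A^C$, and it vanishes on $Z$. Now set
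\[
H(z)=\Pi(z)G'(z)\,\frac{(z-x_K)(z+A+B)(z-A-B)}{(z-x_{i+1})^2(z-x_i)^2}\,.
\]
This function is obtained by three multiplications by factors $1+(a-a')/(z-a)$ and one division by $z-a$, each time at a zero $a$. So $H=\phi*h$ with $|h|\le A^C\one_I$, and $H$ vanishes on $S$.

For $x\in[-A-2,-A-1]$ we have $|G'(x)|=\int_I(y-x)\phi(y-x)p_0/q\ge c$ and $\Pi(x)\ge(x_1-x)/(x_K-x)\ge1/(3A)$. Thus $\varrho_i\ge A^{-C}$ on this interval, and Lemma \ref{lem:harnack} gives the first claim.

In particular $\varrho_i^*\ge e^{-CN^2}$. We apply Jensen's formula, on a disc of radius $4N$, to a function $\phi*h$ that attains $\varrho_i^*$. It shows that at most $CN^2$ atoms lie within distance $N$ of $x_i$. Hence $K\le CAN$.
\end{proof}

\begin{lemma}\label{lem:local}
Uniformly in $i$ and in $x$ with $d(x)\ge cA$, we have $G(x)\le e^{-\kappa(d(x))^2/2+o(N^2)}\varrho_i(x)$.
\end{lemma}
\begin{proof}
Let $r$ be $\phi(\cdot-x)$ minus its $L^2(I)$-projection onto $\mathcal V_S$, regarded as a function on $\R$. Then $r=\phi*\tau$, where $\tau$ is $\delta_x$ plus a combination of point masses and their derivatives on $S$. Let $T=A^{3/4}$ and $m=2K-1$, so that $B^2+m\log A=o(T^2)$. Lemma \ref{turan} applies to $e^{t^2/2-(B+1)t}\,r(\pm(A-1+t))$ and to $\hat\tau(\pm t)=e^{t^2/2}\hat r(\pm t)$. It gives
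\begin{equation}\label{extrap}
\|r\|_{L^2(\R)}\le e^{o(T^2)}\varrho_i(x),\qquad\|\hat\tau\|_{L^2[-t,t]}\le(Cmt)^{m+1}\|r\|_{L^2(\R)}\quad(t\ge1)\,.
\end{equation}
Define
\[
H(z)=G(z)\,\frac{(A+B)^2-z^2}{(A+B)^2-x^2}\,e^{-((z-x)/T)^8},\qquad h(u)=\int_{-T}^TH(u+iv)\phi(v)\,dv\,.
\]
Since $H$ vanishes on $S$, we have $G(x)=\langle\tau,H\rangle=\int rh+\langle\tau,H-\phi*h\rangle$. For $|v|\le T$,
\[
|H(u+iv)|\le Ce^{v^2/2}\,(\phi*|\ell|)(u)\,e^{-((u-x)/T)^8/2}\,.
\]
With Proposition \ref{prop:ref}(a), this gives $\|h\|_{L^2(I)}\le e^{-\kappa(d(x))^2/2+o(N^2)}$ and $\|h\|_{L^2(I^c)}\le e^{-cA^2}$. By \eqref{extrap}, the term $\int rh$ satisfies the required bound.

The Fourier transform of $H-\phi*h$ is $\hat H(\xi)\int_{|v|>T}\phi(v+\xi)\,dv$. For $|\xi|\le T/2$ it is at most $CTe^{-T^2/8}$ in modulus. For $|\xi|>T/2$, a contour shift by $T/2$ bounds it by $CTe^{-T|\xi|/4}$. By \eqref{extrap}, $|\langle\tau,H-\phi*h\rangle|\le e^{-T^2/9}\varrho_i(x)$.
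\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ref}]
Part (a) was proved after Lemma \ref{lem:concave}. Part (b) follows from \eqref{rhoup} and $\varrho_i^*\ge e^{-CN^2}$.

For (c) we take $x_*=0$ and $R=A$, and first show that $u(s)=\pi(1-|s|)$ along every sequence. Suppose that $u(s)\ge3\pi(1+s)$ on some interval $(-1,-1+2\delta]$. Then $f$ has level $N\kappa(3t)$ at $A(-1+t)$, locally uniformly in $t\in(0,\delta]$. Let $k=N\kappa(3\delta)$, and let $x_i$ be the atom nearest to $A(-1+\delta)$. The sum $\Sigma_i$ is the integral of the length of the gap containing a point. Lemma \ref{lem:gap}, together with \eqref{apriori} near the endpoint, gives
\[
\Sigma_i\le(1+o(1))N^2\int_0^\delta\frac{2\pi\,dt}{\kappa(3t)}=\Big(\frac23+o(1)\Big)k^2\,.
\]
Since $B=o(N^2)$, Lemma \ref{lem:edge} and \eqref{rhoup} imply $1/2\le\sqrt2/3$, which is false. By Lemma \ref{lem:concave}, it follows that $u$ is finite, $u(-1+)=0$ and $u'\le\pi$. Thus $u(s)\le\pi(1+s)$. The reflected source gives $u(s)\le\pi(1-s)$, and so $U(s)=\kappa(1-|s|)^2$.

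Now fix $s$ and $k$ as in (c). The upper bound follows from (a). If the lower bound fails, then along a subsequence $|f|\le e^{-(1+\eta)k^2/2}$ on $[As-3k,As+3k]$ for some $\eta>0$. Let $x_i$ be the atom nearest to $As$. Lemma \ref{lem:gap} and \eqref{rhoup} give $\log\varrho_i^*\le-(1/2+c)k^2$.

On the other hand, take a small $\delta>0$ with $s_0=s-2\delta\ne0$. The function $U$ is smooth near $s_0$. By \eqref{Glower} and Lemma \ref{lem:local}, along a further subsequence,
\[
\int_{A(s-3\delta)}^{A(s-\delta)}\varrho_i\ \ge\ e^{k^2/2-C\delta N^2}\int_{A(s-3\delta)}^{A(s-\delta)}G\ \ge\ e^{-k^2/2-C\delta N^2}\,.
\]
By \eqref{apriori} we have $\Sigma_i(A(s-3\delta))\le C\delta N^2$. Lemma \ref{lem:harnack} then gives $\log\varrho_i^*\ge-k^2/2-C\sqrt\delta N^2$, with $C$ independent of $\delta$. For small $\delta$ this is a contradiction.
\end{proof}

\section{Proof of the counting law}\label{app:main}

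Now $P$ is the rescaled measure $P_n$, and $\nu$ is the rescaled estimator. Each sample has mass $e^{-\Lambda}$, and $\log n\le C\Lambda$ by (ii). We apply Bernstein's inequality to the intervals of length at most two with endpoints in a grid of mesh $e^{-\Lambda/2}$. Together with \eqref{p0} and Lemma \ref{lem:stab}, this shows that with probability tending to one
\begin{equation}\label{close}
\e+\max_I|f-f_0|\le\exp\big(-(\tfrac12-o(1))\min\{\Lambda,A\}\big)\,.
\end{equation}
For $n=\infty$ the same bound holds deterministically. In particular Appendix \ref{app:local} applies. We use it along arbitrary sequences of samples chosen in the events under consideration.

For $n<\infty$, the sampling noise enters the certificate through
\[
\Xi(x,\xi)=\int_{|y-x|\le2\sqrt\Lambda}\frac{\phi(y-x)e^{i\xi(y-x)}}{p_0(y)}\,d(P-P_0)(y)\,.
\]
Suppose that $f$ has level $k$ at $x$, with $\Lambda/2\le k^2\le\Lambda$, and let $\xi=(1+\eta)k$ for a fixed $\eta\in(0,1]$. We bound the first term of \eqref{split} by \eqref{hf}. In the second we replace $q$ by $p_0$, using \eqref{ibp} and the bounds on $f$ and $f'$. This gives
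\begin{equation}\label{noise}
\big|e^{-\xi^2/2}G(x+i\xi)+\Xi(x,\xi)\big|\le e^{-(1+\eta^2)k^2/2+o(k^2)}\,.
\end{equation}

Partition $I$ into cells of equal length in $[1/2,1]$, and condition on the cell of each sample. With probability tending to one, every cell holds between $ce^\Lambda$ and $Ce^\Lambda$ samples. The samples remain independent, with densities proportional to $\bar p$ on their cells. Those in the cell of $x$ contribute identically distributed terms to $\operatorname{Re}\Xi(x,\xi)$. These terms are bounded by $Ce^{-\Lambda}$ and, for large $\xi$, have variance at least $ce^{-2\Lambda}$. The Berry--Esseen theorem gives, conditionally,
\begin{equation}\label{smallball}
\mathbb P\big(|\Xi(x,\xi)|\le te^{-\Lambda/2}\big)\le C(t+e^{-\Lambda/2})\,.
\end{equation}

\begin{lemma}\label{lem:crude}
Let $k_0=\min\{\sqrt{0.8\Lambda},\,C_*N\}$. With probability tending to one, every interval of length $k_0$ contains at most $Ck_0^2$ atoms.
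\end{lemma}
\begin{proof}
When $k_0^2=0.8\Lambda$, place test points in $I$ with spacing $5\sqrt\Lambda$. Call a test point $x$ good if $|\Xi(x,2k_0)|\ge e^{-0.6\Lambda}$. These events are conditionally independent. By \eqref{smallball}, each fails with probability at most $Ce^{-\Lambda/10}\le CA^{-\gamma/10}$. Hence, with probability tending to one, any $\lceil20/\gamma\rceil$ consecutive test points include a good one. We work on this event and on \eqref{close}.

We claim that every $x_0\in I$ is within distance $Ck_0$ of some $z\in\mathbb C$ with $|G(z)|\ge e^{-Ck_0^2}$. The lemma then follows from Jensen's formula and \eqref{growth}. If the claim fails, there is a sequence with $M\to\infty$ along which $|G|\le e^{-M^3k_0^2}$ on the disc of radius $M^3k_0$ about $x_0$. Since $G(\pm(A+C))\ge1/2$, we have $d(x_0)\ge M^3k_0/2$. For $r\le3M^2k_0$, define $k(r)$ by
\[
\max_{|x-x_0|\le r}|f(x)|=e^{-k(r)^2/2}\,.
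\]
By Proposition \ref{prop:ref}(a) and \eqref{close}, $k(r)\to\infty$ uniformly in this range. Set $r_0=Mk_0$. Passing to a subsequence, we distinguish two cases.

Suppose that $k(r_0)\ge k_0$, so that $f$ has level $k_0$ at $x_0$. If $k_0=C_*N$, then $f_0$ has the same level by \eqref{close}, contrary to Proposition \ref{prop:ref}(b). If $k_0^2=0.8\Lambda$, we apply \eqref{noise} with $\eta=1$ at a good test point $x=x_0+O(k_0)$. It gives $|G(x+2ik_0)|\ge e^{-0.6\Lambda}/2$, a contradiction.

Suppose that $k(r_0)<k_0$. Set $r_{j+1}=r_j+Mk(r_j)$, and stop at the first $j$ with $k(r_{j+1})>(1-1/M)k(r_j)$. Until then $k(r_j)$ decreases geometrically and $r_{j+1}\le2M^2k_0$, so the process does stop. Let $k=k(r_j)$, and let $x$ attain the maximum that defines it. Then $f$ has level $k$ at $x$, and $|f(x)|=e^{-k^2/2}$. Since $\e\le e^{-0.6k_0^2}$, Lemma \ref{lem:res} and \eqref{growth} give $|G(x+i\xi)|\ge e^{-k_0^2}$ for some $|\xi|\le2k_0$. This is again a contradiction.
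\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to consider sequences along which $\Lambda/N^2\to\tau\in[0,\infty]$. Fix $s\in(-1,1)$, and set $x_0=As$ and $k=k_{n,\sigma}(s)$. By Proposition \ref{prop:ref}(a) and \eqref{close}, $f$ has level $k$ at $x_0$. By \eqref{growth}, $G$ satisfies the hypotheses of Lemma \ref{lem:crowd} with $M=e^{-k^2/2+o(k^2)}$. We claim that, with probability tending to one,
\begin{equation}\label{witness}
|G(x+iy)|\ge e^{y^2/2-k^2/2-o(k^2)}\quad\text{for some }|x-x_0|\le3k,\ |y|\le(1+o(1))k\,.
\end{equation}

If $\tau>\kappa(1-|s|)^2$, then the right side of \eqref{close} is at most $e^{-(1/2+c)k^2}$. Proposition \ref{prop:ref}(c) gives a point $x$ within $3k$ of $x_0$ where $|f(x)|\ge e^{-k^2/2-o(k^2)}$. Lemma \ref{lem:res} and \eqref{growth} then give \eqref{witness}.

If $\tau\le\kappa(1-|s|)^2$, then $k^2=(1-o(1))\Lambda$. For fixed $\eta$, we use \eqref{smallball} with $t=1/k$, together with \eqref{noise}. They give the inequality in \eqref{witness} at $x_0+i(1+\eta)k$, with probability tending to one. We let $\eta\to0$ slowly, and the claim is proved.

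Lemma \ref{lem:crowd} and \eqref{witness} show that the excess $E$ tends to zero in probability. By Lemma \ref{lem:gap}, no part of $[x_0-k,x_0+k]$ has a deficit of atoms. Hence each of its subintervals $J'$ contains $k|J'|/(2\pi)+o(k^2)$ atoms.

Let $J$ be a compact subinterval of $(-1,1)$, and fix $\theta>0$ with $\theta k_0\le k_{n,\sigma}$ on $J$. Let $\mathcal N(s)$ be the number of atoms within distance $\theta k_0$ of $As$. We have shown that $\mathcal N(s)/(2\theta k_0^2)-k_{n,\sigma}(s)/(2\pi k_0)$ tends to zero in probability for each $s\in J$. On the event of Lemma \ref{lem:crude}, it is also bounded uniformly in $s$. Fubini's theorem and dominated convergence give, in probability,
\[
K_{n,\sigma}(J)=\frac{A}{2\theta k_0}\int_J\mathcal N(s)\,ds+O(k_0^2)=\frac{A}{2\pi}\int_Jk_{n,\sigma}(s)\,ds+o(Ak_0)\,.
\]
By Lemma \ref{lem:crude}, at most $C\delta Ak_0$ atoms lie within $\delta A$ of $\pm A$. This extends the formula to all intervals $J\subset[-1,1]$. Since $\int_Jk_{n,\sigma}\ge ck_0$, the first statement follows, and the second is the value of the integral over $[-1,1]$.
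\end{proof}

To verify Remark \ref{rem:rate}, assign a sample $y$ to the atom $x$ with probability $\phi(y-x)\nu(\{x\})/q(y)$. By \eqref{kkt}, the cluster has law $\nu/A$. The conditional mean of $(y-x)^2$ is $1+q''(y)/q(y)$. Hence
\[
\mathcal R=\log\frac{A}{\sqrt{2\pi e}}-\frac1A\int\Big(\log q+\frac{q''}{2q}\Big)dP=\log A+O(1)
\]
by Lemma \ref{lem:bounds}, while $\log K_{\infty,\sigma}=\frac43\log A+O(1)$.

\medskip
We close with the three classical results used above.

\begin{lemma}[Selberg's minorant \cite{Vaaler}]\label{selberg}
For each $\delta>0$ there is a continuous integrable function $m_\delta\le\one_{[-\pi-\delta,\pi+\delta]}$, with $\int m_\delta=2\delta$, whose Fourier transform is supported in $[-1,1]$.
\end{lemma}

\begin{lemma}\label{tp}
Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.
\begin{itemize}
\item[(a)] \textup{(\cite{Skandera}; \cite[Theorem 12.1]{KT})} Suppose that all minors $T(X,Y)=\det[T(X_i,Y_j)]$ of a kernel $T$, taken on increasing tuples, are positive. Then
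\[
T(X\vee X',Y\vee Y')\,T(X\wedge X',Y\wedge Y')\ge T(X,Y)\,T(X',Y')\,.
\]
\item[(b)] \textup{(Holley--Preston inequality; see \cite{KR})} If two probability densities on $\R^m$ satisfy $h_2(Y\vee Y')\,h_1(Y\wedge Y')\ge h_2(Y)\,h_1(Y')$ for all $Y,Y'$, then $h_2$ stochastically dominates $h_1$.
\end{itemize}
\end{lemma}

\begin{lemma}[A form of Tur\'an's inequality \cite{Turan}]\label{turan}
Let $\prod_{j=1}^m(\partial-\lambda_j)Q=0$, where $\operatorname{Re}\lambda_j\le0$ for all $j$. Then $\|Q\|_{L^2[0,t]}\le(Cmt)^{m+1}\|Q\|_{L^2[0,1]}$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Let $\mathsf T$ be the shift by $1/m$, and $z_j=e^{\lambda_j/m}$. Then $\prod_j(\mathsf T-z_j)Q=0$ and $|z_j|\le1$. By Newton's interpolation formula, the remainder of $z^M$ modulo $\prod_j(z-z_j)$ has coefficients whose moduli sum to at most $\sum_{l<m}\binom Ml2^l\le(2M+2)^m$. Hence
\[
\|Q\|_{L^2[M/m,(M+1)/m]}\le(2M+2)^m\|Q\|_{L^2[0,1]}\,,
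\]
and we sum over $0\le M\le mt$.
\end{proof}

\end{document}
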